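\documentclass[reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ww}{\mathbf{W}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A variational free energy formula for the Deep Linear Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the coefficient of $\log n$ in the optimal evidence lower bound of a deep linear network trained on $n$ samples. The formula holds for every depth, all widths and every teacher, and it covers mean-field, layerwise and full-covariance Gaussian approximations. For a nonzero teacher, the distance to the exact posterior and the advantage of full covariance over mean field both grow linearly with depth. The main tool is the curvature of gauge orbits. For any polynomial model that is regular modulo a reductive gauge group, we show that the best Gaussian recovers exactly half of the entropy of the orbit. We also prove that, from depth three on, the mean of the layerwise approximation discards every singular value below the Marchenko--Pastur edge.
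\end{abstract}

\keywords{Deep linear network, variational inference, singular learning theory}

\maketitle

\section{Overview}
Variational inference replaces a Bayesian posterior by the closest member of a tractable family. In a regular model with $D$ parameters and $n$ samples little is lost, since the exact and the variational free energies both grow like $\frac D2\log n$. Neural networks are not regular. Their exact free energy grows like $\lambda\log n$, where $\lambda$ is Watanabe's learning coefficient~\cite{Watanabe}, and each variational family has a coefficient of its own. The difference between the two coefficients measures the Kullback--Leibler distance from the family to the posterior.

Computing the variational coefficient is a basic problem in the theory of Bayesian neural networks~\cite{BPP,WL}. Nakajima and Watanabe solved it in 2007 for linear networks with two independent layers~\cite{NW}. To our knowledge it has remained open for linear networks with three or more layers. For Gaussians with full covariance it appears to be open even with two layers.

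The problem bears on a practical question. Farquhar, Smith and Gal have argued, starting from the Deep Linear Network (DLN), that depth can substitute for correlations in the approximate posterior~\cite{FSG}. Their theorems concern what a mean-field family can express. They leave open what is selected when the variational objective is optimized.

We solve the problem for the DLN at all depths, widths and ranks. Our starting point is the work of Menon and Yu~\cite{MY}. They treat the factorizations of a matrix as microstates, and compute the entropy of an orbit of the gauge group from Jacobi matrices indexed by depth. We ask how much of the entropy of an orbit a variational family can collect. A law with independent layers cannot follow the orbit through the active neurons, because a gauge transformation moves two layers at once. A correlated Gaussian can follow it, but only until the orbit bends away from its tangent space. The bending is governed by the same Jacobi matrices, and it confines the Gaussian to a typical length $n^{-1/4}$.

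Section~\ref{sec:background} fixes the model and recalls earlier work. The results are stated in Section~\ref{sec:results}. Section~\ref{sec:group} treats a general gauge group, Section~\ref{sec:formula} proves the formula for the DLN, and Section~\ref{sec:pred} studies predictions. Section~\ref{sec:discussion} discusses the role of depth and what remains open.

\section{Background}
\label{sec:background}
\subsection{Notation}
Fix a depth $N\geq2$ and widths $d_0,\ldots,d_N\geq 1$. A network is a tuple $\ww=(W_N,\ldots,W_1)\in\R^D$ with $W_p\in\R^{d_p\times d_{p-1}}$. It computes the matrix
\[
X=\phi(\ww)=W_N\cdots W_1 .
\]
The gauge group $\prod_{0<p<N}GL(d_p)$ acts by changes of basis in the hidden layers and preserves $\phi$. Norms and inner products are Frobenius unless marked otherwise. The teacher is a matrix $X_*$ of rank $r\leq\min_p d_p$, and we set
\[
e_p=d_p-r,\qquad \kappa=\min_{1\leq p\leq N}e_{p-1}e_p .
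\]
The letter $A$ denotes a positive constant that depends only on the architecture and the teacher. Its value may change from line to line.

\subsection{The model}
We observe $y_i=X_*x_i+\zeta_i$ for $1\leq i\leq n$, with independent standard Gaussian noise and whitened inputs, $\sum_i x_ix_i^T=nI$. The least squares estimator is
\[
\hat X=X_*+\Xi/\sqrt n,
\]
where $\Xi$ has independent standard Gaussian entries. We regard $\Xi$ and the real number $n\geq1$ as parameters. The prior $\pi$ is the standard Gaussian law on $\R^D$.

The variational free energy of a law $q$ on $\R^D$ is
\begin{equation}
\label{eq:F}
\FF_n(q)=\E_q\Big[\frac n2\|X-X_*\|^2-\sqrt n\,\langle\Xi,X-X_*\rangle\Big]+\KL(q\|\pi).
\end{equation}
This is the log-likelihood of the teacher minus the evidence lower bound. The expression in brackets equals $\frac n2\|X-\hat X\|^2-\frac12\|\Xi\|^2$, and it lies between
\begin{equation}
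\label{eq:sandwich}
\tfrac n4\|X-X_*\|^2-\|\Xi\|^2\quad\text{and}\quad\tfrac{3n}4\|X-X_*\|^2+\|\Xi\|^2 .
\end{equation}
For a family $\QQ$ let $F_\QQ(n)=\inf_{q\in\QQ}\FF_n(q)$. The infimum over all laws is the Bayes free energy $F(n)$. It is attained at the posterior $\pi_n$, and
\begin{equation}
\label{eq:gap}
F_\QQ(n)-F(n)=\inf_{q\in\QQ}\KL(q\|\pi_n).
\end{equation}

\subsection{Variational families}
Let $\PP$ be a partition of the layers $\{1,\ldots,N\}$ into $g$ groups. We consider four families.
\begin{itemize}
\item $\GG_\PP$ consists of the Gaussian laws under which the groups are independent. The case $g=1$ is full covariance.
\item $\LL_\PP$ consists of the log-concave densities under which the groups are independent.
\item $\DD$ consists of the Gaussian laws with diagonal covariance (mean field).
\item $\II$ consists of all laws with independent layers.
\end{itemize}
On $\II$, the expectation in~\eqref{eq:F} depends only on the first two moments of each layer. Given these moments, the divergence is minimized uniquely by a Gaussian. Thus minimizing over $\II$ is the same as minimizing over $\GG_\PP$ with $g=N$.

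\subsection{Previous results}
The learning coefficient of the exact posterior is known.

\begin{theorem}[Aoyagi~\cite{Aoyagi}; Pepin Lehalleur, Rim\'anyi~\cite{LR}]
\label{thm:rlct}
Let $2\lambda$ be the codimension of the real algebraic set $\phi^{-1}(X_*)$. Then $\lambda$ is the supremum of those $s$ for which $\|\phi-X_*\|^{-2s}$ is locally integrable on $\R^D$.
\end{theorem}

These papers also evaluate $\lambda$. One has $2\lambda\leq d_0d_N$ at every depth. The closest earlier result on the variational side is the following.

\begin{theorem}[Nakajima, Watanabe~\cite{NW}]
\label{thm:NW}
Let $N=2$ and $d_1\leq\min(d_0,d_2)$. The coefficient of $\log n$ in $F_\II(n)$ is
$\frac12\big[r(d_0+d_2)+(d_1-r)\min(d_0,d_2)\big]$.
\end{theorem}

With two layers the variational problem separates over singular values and can be solved in closed form~\cite{NSBT}. A middle layer couples the singular values, so a different method is needed. Ours involves a determinant related to the entropy formula.

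\begin{theorem}[Menon, Yu~\cite{MY}]
\label{thm:MY}
Let all widths equal $d$, and let $X$ have distinct positive singular values $\sigma_i$. The factorizations of $X$ that are balanced, meaning $W_{p+1}^TW_{p+1}=W_pW_p^T$, form an orbit of $O_d^{N-1}$. Its volume is
\[
\mathrm{vol}(O_d)^{N-1}\prod_{i<j}\Big(\frac{\sigma_i^2-\sigma_j^2}{\sigma_i^{2/N}-\sigma_j^{2/N}}\Big)^{1/2}.
\]
\end{theorem}

The logarithm of this volume is their Boltzmann entropy. Each ratio is the determinant of a Jacobi matrix of size $N-1$, which is one block of the metric on the orbit.

\section{Statement of results}
\label{sec:results}
\subsection{Overview}
Theorem~\ref{thm:main} is the free energy formula. Theorem~\ref{thm:half} isolates the part of it that depends on symmetry alone. Theorems~\ref{thm:samples} and~\ref{thm:mean} describe the predictions of the optimal approximation.

\subsection{The free energy formula}
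For $1\leq g\leq N$ define
\begin{equation}
\label{eq:lambda}
\lambda_g=\frac{(N+g)\,r^2}{4}+\frac r2\sum_{p=0}^Ne_p+\frac\kappa2 .
\end{equation}

\begin{theorem}
\label{thm:main}
Assume that $\GG_\PP\subset\QQ\subset\LL_\PP$ for a partition with $g$ groups, or that $\DD\subset\QQ\subset\II$ and $g=N$. Then for all $n\geq1$ and all $\Xi$,
\[
\big|F_\QQ(n)-\lambda_g\log n\big|\leq A\,(1+\|\Xi\|^2).
\]
\end{theorem}

\begin{corollary}
\label{cor:gap}
For these families and fixed $\Xi$,
\[
\inf_{q\in\QQ}\KL(q\|\pi_n)=(\lambda_g-\lambda+o(1))\log n .
\]
\end{corollary}

The case $N=g=2$ recovers Theorem~\ref{thm:NW}. In general, correlations within layers, Kronecker-factored or otherwise, gain only $O(1)$ over mean field. Correlations across layers gain exactly
\begin{equation}
\label{eq:gain}
(\lambda_N-\lambda_1)\log n+O(1)=\frac{(N-1)r^2}{4}\log n+O(1).
\end{equation}

\begin{remark}
\label{rem:equal}
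Let all widths equal $d$, put $e=d-r$, and assume $N\geq e$. With the value of $\lambda$ from~\cite{Aoyagi,LR}, the three coefficients are
\begin{align*}
2\lambda&=r^2+2re+\tfrac12e(e+1)&&\text{(exact posterior)},\\
2\lambda_1&=\tfrac12(N+1)r^2+(N+1)re+e^2&&\text{(full covariance)},\\
2\lambda_N&=Nr^2+(N+1)re+e^2&&\text{(mean field)}.
\end{align*}
For $d=N=10$ and $r=5$ these equal $90$, $437.5$ and $550$.
\end{remark}

\subsection{Half of the entropy}
Replace $\phi$ in~\eqref{eq:F} by an arbitrary polynomial map $\Phi$ from $\R^D$ to a Euclidean space. Let $\Gamma\subset GL(D)$ be a Lie group that preserves $\Phi$, and assume that its Lie algebra $\mathfrak g$ is closed under transposition. We call the model \emph{regular modulo $\Gamma$} if $\Phi^{-1}(X_*)$ is a single orbit and $\ker D\Phi(w)=\mathfrak gw$ on this orbit.

\begin{theorem}
\label{thm:half}
Assume the model is regular modulo $\Gamma$, and let $h$ be the dimension of the orbit. Let $\QQ_M$ be the family of mixtures of at most $M$ Gaussians. Then
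\begin{align*}
F(n)&=\frac{D-h}2\log n+O(1+\|\Xi\|^2),\\
F_{\QQ_M}(n)&=\frac{D-h}2\log n+\Big(\frac h4\log n-\log M\Big)_++O(1+\|\Xi\|^2),
\end{align*}
uniformly in $n\geq1$ and $M\geq1$.
\end{theorem}

A bounded piece of the orbit meets about $n^{h/2}$ cells of side $n^{-1/2}$, so its Boltzmann entropy at the resolution of the data is $\frac h2\log n+O(1)$. The posterior subtracts all of this entropy from $\frac D2\log n$. A single Gaussian subtracts half of it. Recovering the other half takes of order $n^{h/4}$ components.

\begin{remark}
The hypothesis holds for a DLN whose hidden widths equal $r$, with $h=(N-1)r^2$. It also holds for a linear recurrent network with $s$ states and a minimal teacher of order $s$, where $\Phi(W,B,C)=(CW^tB)_{0\leq t<2s}$. The fiber is one orbit of $GL(s)$ by Kalman's uniqueness theorem, and the kernel condition follows by differentiating the rank factorization of the Hankel matrix and its shift. The best Gaussian is then at divergence $\frac{s^2}4\log n+O(1)$ from the posterior.
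\end{remark}

\subsection{Predictions}
We return to the DLN. The coefficient $\lambda_g$ is visible in function space, as the excess risk of a network drawn from the approximation.

\begin{theorem}
\label{thm:samples}
Fix $\Xi$. Let $q_n$ minimize $\FF_n$ over $\GG_\PP$, or over $\DD$ with $g=N$. Then
\begin{equation}
\label{eq:equi}
\E_{q_n}\big[n\|X-X_*\|^2-\sqrt n\,\langle\Xi,X-X_*\rangle\big]\longrightarrow2\lambda_g .
\end{equation}
In particular, every limit point of $(n\,\E_{q_n}\|X-X_*\|^2)^{1/2}$ is within $\|\Xi\|$ of $\sqrt{2\lambda_g}$. If $d_0=d_N=r$ and the family is $\GG_\PP$, then $n\,\E_{q_n}\|X-\E_{q_n}X\|^2\to2\lambda_g$.
\end{theorem}

When all widths equal $r$, the sampling variance of $\hat X$ is $r^2/n$. The approximation overstates it by a factor $N$ with independent layers, and by $(N+1)/2$ with full covariance.

The mean prediction behaves differently. Let $\Xi_\perp$ be the component of $\Xi$ whose rows and columns are orthogonal to those of $X_*$, and put
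\[
\tau=\big(\sqrt{d_0}+\sqrt{d_N}\big)^2+N-3,\qquad t=\sqrt\tau-\sqrt{e_0}-\sqrt{e_N}.
\]

\begin{theorem}
\label{thm:mean}
Let $N\geq3$, let $q_n$ minimize $\FF_n$ over $\II$, and set $\bar X=\E_{q_n}X$.
\begin{enumerate}
\item[(a)] For every $n$ and $\Xi$, the matrices $\bar X$ and $\hat X$ have a common ordered singular value decomposition. Their singular values satisfy $\bar\sigma_i\leq\hat\sigma_i$, and
\[
\bar\sigma_i=0\quad\text{whenever}\quad n\hat\sigma_i^2\leq\tau .
\]
\item[(b)] If $\|\Xi_\perp\|_{\mathrm{op}}^2<\tau$, then $\bar X$ has rank $r$ for large $n$ and $\sqrt n(\bar X-X_*)\to\Xi-\Xi_\perp$.
\item[(c)] For any measurable choice of minimizers, every limit point of
\[
n\,\E_\Xi\|\bar X-X_*\|^2-r(d_0+d_N-r)
\]
lies in the interval $[0,(e_0e_N+1)e^{-t^2/4}]$.
\end{enumerate}
\end{theorem}

At $N=3$ the threshold $\tau$ is the Marchenko--Pastur edge of the noise. The number $r(d_0+d_N-r)$ is the limiting scaled risk of least squares with the rank known in advance. Part (c) shows that the variational mean attains it up to an error that is exponentially small in the depth, whatever the hidden widths.

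\subsection{Organization of proofs}
The lower bounds on $F_\QQ$ come from one question: how large can the determinant of the covariance be when the mean squared error is small? Section~\ref{sec:group} answers it when the fiber is an orbit. Section~\ref{sec:formula} extends the answer to the singular fibers of an overparametrized DLN. Section~\ref{sec:pred} uses these estimates and a reflection symmetry to study minimizers.

\section{Group actions and the curvature of orbits}
\label{sec:group}
\subsection{Volume estimates}
Let $q$ be a log-concave density with mean $\mu$ and covariance $C$. Set
\[
\eps^2=\E_q\|\Phi-X_*\|^2,\qquad\rho^2=1+\|\mu\|^2+\Tr C .
\]
We write $a\lesssim b$ for $a\leq A\rho^Ab$. The prior absorbs such factors, as the first lemma shows.

\begin{lemma}
\label{le:coercive}
If $\det C\lesssim\eps^{4\lambda'}$ for a fixed $\lambda'\geq 0$, then
\[
\FF_n(q)\geq\lambda'\log n+\tfrac18(n\eps^2+\rho^2)-A-\|\Xi\|^2 .
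\]
\end{lemma}
\begin{proof}
Gaussians maximize entropy at fixed covariance, so $2\KL(q\|\pi)\geq\rho^2-1-D-\log\det C$. With~\eqref{eq:sandwich} this gives
\[
\FF_n(q)\geq\lambda'\log n+\big[\tfrac14n\eps^2-\lambda'\log(n\eps^2)\big]+\big[\tfrac12\rho^2-A\log\rho\big]-A-\|\Xi\|^2 .
\]
The brackets are at least $\frac18n\eps^2-A$ and $\frac18\rho^2-A$.
\end{proof}

Since $\det C\leq\rho^{2D}$, the hypothesis of Lemma~\ref{le:coercive} holds trivially when $\eps\gtrsim1$.

\begin{lemma}
\label{le:coeff}
Let $L$ be a square matrix with $LL^T=C$. Every coefficient of the polynomial $\xi\mapsto\Phi(\mu+L\xi)-X_*$ has size at most $A\eps$.
\end{lemma}
\begin{proof}
If $w$ has law $q$, then $\xi=L^{-1}(w-\mu)$ is isotropic and log-concave. Its density is therefore at least $2^{-8D}$ on the ball of radius $1/9$~\cite[Theorem 5.14]{LV}. So the polynomial has $L^2$ norm at most $A\eps$ on that ball. All norms on polynomials of bounded degree are equivalent.
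\end{proof}

For a symmetric $m\times m$ matrix $H$ and a $k\times m$ matrix $J$, let
\[
\Delta(H,J)=\det\begin{pmatrix}H&J^T\\J&0\end{pmatrix}.
\]
It is nonzero exactly when $J$ has rank $k$ and $H$ is nondegenerate on $\ker J$. If $k$ of the columns of $J$ form the identity matrix, block elimination shows that $|\Delta|$ is the absolute determinant of $H$ on $\ker J$, computed in the other $m-k$ coordinates.

\begin{lemma}
\label{le:border}
Let $L$ be an $m\times m$ matrix. If the entries of $JL$ and $L^THL$ have size $\lesssim\eps$, then $|\Delta(H,J)|\det(LL^T)\lesssim\eps^{m+k}$.
\end{lemma}
\begin{proof}
The left side equals $|\Delta(L^THL,JL)|$, a determinant of size $m+k$.
\end{proof}

\subsection{The Hessian at a balanced point}
Assume now that the model is regular modulo $\Gamma$, and put $k=D-h$. The fiber is closed, so it has a point $w$ of least norm. Such points go back to Kempf and Ness~\cite{KN}. In the DLN they are the balanced factorizations~\cite{LM}.

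\begin{lemma}
\label{le:reflection}
There is a linear functional $\ell$ such that the Hessian $H$ of $\ell\circ\Phi$ at $w$ satisfies
\begin{equation}
\label{eq:reflection}
H(aw)=-a^Tw,\qquad a\in\mathfrak g .
\end{equation}
In particular, $H$ preserves $\mathfrak gw$ and $H^2=I$ on this space.
\end{lemma}
\begin{proof}
By minimality $w$ is orthogonal to $\mathfrak gw=\ker D\Phi(w)$. Hence $w=\nabla f(w)$ for some $f=\ell\circ\Phi$. Invariance gives $\langle\nabla f(y),ay\rangle=0$ for all $y$. Its gradient at $y=w$ is $Haw+a^Tw=0$. The last assertion follows because $a^T\in\mathfrak g$.
\end{proof}

\begin{remark}
For antisymmetric $a$, equation~\eqref{eq:reflection} reads $\langle aw,Haw\rangle=\|aw\|^2$. In the setting of Theorem~\ref{thm:MY}, the Hessian along the orthogonal orbit is thus exactly the block Jacobi matrix of~\cite{MY}. For symmetric $a$ it is minus the metric. The determinant that measures the volume of an orbit is therefore also the one that limits the volume of a Gaussian in Lemma~\ref{le:border}.
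\end{remark}

\subsection{Proof of Theorem~\ref{thm:half}}
Choose $k$ components $\Phi'$ of $\Phi$ with independent gradients at $w$, and consider the polynomial
\[
\Delta(y)=\Delta\big(\nabla^2(\ell\circ\Phi)(y),\,D\Phi'(y)\big).
\]
By Lemma~\ref{le:reflection}, $\Delta(w)\neq0$. For $\gamma\in\Gamma$ the chain rule gives $\Delta(y)=\det(\gamma)^2\Delta(\gamma y)$, so $\Delta$ has no zero on the fiber. Thus $\Delta^2+\|\Phi-X_*\|^2$ is a strictly positive polynomial. Its reciprocal is continuous and semialgebraic, and so has polynomial growth~\cite[Proposition 2.6.2]{BCR}. Hence
\begin{equation}
\label{eq:loj}
\max\big(|\Delta(y)|,\|\Phi(y)-X_*\|\big)\geq A^{-1}(1+\|y\|)^{-A},\qquad y\in\R^D .
\end{equation}

\emph{Lower bound for mixtures.} Let $q$ be Gaussian. Lemma~\ref{le:coeff} gives $\|\Phi(\mu)-X_*\|\leq A\eps$. Applied to the linear and quadratic coefficients, together with Lemma~\ref{le:border}, it also gives $|\Delta(\mu)|\det C\lesssim\eps^{D+k}$. By~\eqref{eq:loj} either $\eps\gtrsim1$ or $|\Delta(\mu)|\gtrsim1$. In both cases $\det C\lesssim\eps^{D+k}$, and Lemma~\ref{le:coercive} yields
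\begin{equation}
\label{eq:single}
\FF_n(q)\geq\Big(\frac k2+\frac h4\Big)\log n-A-\|\Xi\|^2 .
\end{equation}
For a mixture we have
\begin{equation}
\label{eq:mix}
\FF_n\Big(\sum_j\omega_jq_j\Big)=\sum_j\omega_j\FF_n(q_j)-\mathsf I,
\end{equation}
where $\mathsf I\leq\log M$ is the mutual information between the label $j$ and the sample. Mixing therefore lowers the bound~\eqref{eq:single} by at most $\log M$.

\emph{Lower bound for all laws.} We claim that
\begin{equation}
\label{eq:Z}
\int e^{-n\|\Phi-X_*\|^2/4}\,d\pi\leq An^{-k/2}.
\end{equation}
Where the second term attains the maximum in~\eqref{eq:loj}, the integrand is at most $An^{-k/2}(1+\|y\|)^A$, which suffices. Elsewhere, Laplace expansion of $\Delta$ shows that some $k\times k$ minor of $D\Phi'$ has size at least $A^{-1}(1+\|y\|)^{-A}$. On the set where a given minor does so, replace the corresponding $k$ coordinates by $\Phi'$ and keep the others, $y'$. This change of variables has bounded multiplicity by B\'ezout's theorem, and the density of $\pi$ divided by the Jacobian is at most $Ae^{-\|y'\|^2/4}$. Integration gives~\eqref{eq:Z}. By~\eqref{eq:sandwich}, $F(n)\geq\frac k2\log n-A-\|\Xi\|^2$.

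\emph{Upper bounds.} Put $\theta=n^{-1/4}$. Parametrize a compact piece of the orbit by a bi-Lipschitz map on a cube in $\R^h$. The grid $\theta\mathbb Z^h$ then gives of order $\theta^{-h}$ points $w_j$ on the orbit. Keep $M'$ of them, where $M'$ is the smaller of their number and $M$.

Let $\Pi_j$ be the orthogonal projection onto $\ker D\Phi(w_j)$, and let $q_j$ be Gaussian with mean $w_j$ and covariance $\theta^2\Pi_j+\theta^4I$. Taylor expansion gives $\E_{q_j}\|\Phi-X_*\|^2\leq A\theta^4$. Hence
\[
\FF_n(q_j)\leq\Big(\frac k2+\frac h4\Big)\log n+A+\|\Xi\|^2 .
\]
Draw $y$ from the uniform mixture of the $q_j$, and let $w_{j'}$ be the retained point nearest to $y$. Since $\|w_j-w_{j'}\|\leq2\|y-w_j\|$, the integer vector $j-j'$ has bounded second moment, and so bounded entropy. Therefore $\mathsf I\geq\log M'-A$, and~\eqref{eq:mix} gives the upper bound on $F_{\QQ_M}$. Taking $M$ large gives the upper bound on $F$. \qed

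\section{Proof of the free energy formula}
\label{sec:formula}
\subsection{Overview}
When a hidden width exceeds $r$, the fiber contains many orbits and is in general singular. We use a gauge transformation to split each layer into $r$ active and $e_p$ surplus neurons. The weights that touch an active neuron are controlled by curvature, as in Section~\ref{sec:group}. The weights between surplus neurons are controlled by the terms of top degree in $\phi$.

Orthogonal changes of the input and output coordinates preserve $\pi$, $\GG_\PP$ and $\LL_\PP$. We may therefore assume $X_*=\diag(\Sigma,0)$, with $\Sigma$ positive and diagonal of size $r$. The family $\DD$ enters only in the upper bound, where we return to this point. Blocks of size zero are omitted throughout.

\subsection{Proof of Theorem~\ref{thm:main}}
Let $q\in\LL_\PP$, with $\mu$, $C$, $\eps$ and $\rho$ as above. We need three lemmas, whose proofs are given in Section~\ref{subsec:lemmas}.

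\begin{lemma}
\label{le:split}
There is a constant $\eps_0>0$ with the following property. If $\eps\leq\eps_0$, there are invertible matrices $G_0,\ldots,G_N$ with $\|G_p^{\pm1}\|\lesssim1$ such that
\[
G_p^{-1}\mu_pG_{p-1}=\diag(I_r,\nu_p),\qquad\nu_p\in\R^{e_p\times e_{p-1}}.
\]
\end{lemma}

The substitution $W_p\mapsto G_p^{-1}W_pG_{p-1}$ preserves $\LL_\PP$. If we also replace $X_*$ by $G_N^{-1}X_*G_0$, it changes $\det C$, $\Tr C$ and $\eps$ by factors that are $\lesssim1$ and $\gtrsim1$. In the new variables write
\[
W_p=\begin{pmatrix}I_r+\alpha_p&b_p\\c_p&\nu_p+\delta_p\end{pmatrix},\qquad x=(\alpha_p,b_p,c_p)_{1\leq p\leq N}.
\]
Let $L$ be the lower triangular Cholesky factor of the new covariance, with the variables in the order $x,\delta_1,\ldots,\delta_N$. Denote its diagonal blocks by $L_x,L_1,\ldots,L_N$. The constant in Lemma~\ref{le:coeff} does not depend on the teacher, so
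\begin{equation}
\label{eq:coeff}
\text{every nonconstant coefficient of }\xi\mapsto\phi(\mu+L\xi)\text{ has size }\lesssim\eps,
\end{equation}
where $\mu$ now denotes the transformed mean.

\begin{lemma}
\label{le:active}
$\det(L_xL_x^T)\lesssim\eps^{(N+g)r^2+2r\sum_pe_p}$.
\end{lemma}

\begin{lemma}
\label{le:surplus}
$\prod_{p=1}^N\det(L_pL_p^T)\lesssim\eps^{2\kappa}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiplying the last two estimates gives $\det C\lesssim\eps^{4\lambda_g}$ when $\eps\leq\eps_0$. The same bound is trivial when $\eps>\eps_0$. By Lemma~\ref{le:coercive},
\begin{equation}
\label{eq:lower}
\FF_n(q)\geq\lambda_g\log n+\tfrac18(n\eps^2+\rho^2)-A-\|\Xi\|^2,\qquad q\in\LL_\PP .
\end{equation}
This is the lower bound. It covers $\II$ because that family reduces to $\GG_\PP$ with $g=N$.

For the upper bound choose $j$ with $e_{j-1}e_j=\kappa$. Let $\Lambda=\Sigma^{1/N}$ and $\mu_p=\diag(\Lambda,0)$. Define two orthogonal subspaces of $\R^D$.
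\begin{itemize}
\item $S$ is spanned by the entries in the last $e_p$ rows of $W_p$ for $p<j$, and in the last $e_{p-1}$ columns of $W_p$ for $p>j$.
\item $T$ consists of the networks with layers $\diag(t_p,0)$, where $t_p\in\R^{r\times r}$ and $\sum_{p\in I}\Lambda^{N-p}t_p\Lambda^{p-1}=0$ for every group $I\in\PP$.
\end{itemize}
Counting entries gives
\[
D-\dim S=Nr^2+r\sum_{p=0}^Ne_p+\kappa,\qquad\dim T=(N-g)r^2 .
\]
Let $\mathbf s\in S$ and $\mathbf t\in T$. The layers of $\mu+\mathbf s+\theta\mathbf t$ are block lower triangular for $p<j$ and block upper triangular for $p>j$, while layer $j$ is $\diag(\Lambda+\theta t_j,0)$. Therefore
\[
\phi(\mu+\mathbf s+\theta\mathbf t)=\diag\big((\Lambda+\theta t_N)\cdots(\Lambda+\theta t_1),\,0\big).
\]
The term of order zero in $\theta$ is $X_*$, and the term of order one vanishes by the definition of $T$.

Take $\theta=n^{-1/4}$, and let $q$ be the law of $\mu+\mathbf s+\theta\mathbf t+\theta^2\xi$ for independent standard Gaussians $\mathbf s,\mathbf t,\xi$ in $S$, $T$, $\R^D$. Then $q\in\GG_\PP$ and $\E_q\|X-X_*\|^2\leq A/n$. Moreover,
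\[
\KL(q\|\pi)\leq\Big(\frac{D-\dim S}2-\frac{\dim T}4\Big)\log n+A=\lambda_g\log n+A .
\]
The upper bound follows from~\eqref{eq:sandwich}.

If $g=N$, then $T=0$. The space $S$ is spanned by whole rows and columns indexed by hidden neurons, so it does not depend on the input and output coordinates. Hence $q\in\DD$ in the original coordinates.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Put $K=\|\phi-X_*\|^2$ and $Z(n)=\int e^{-nK}d\pi$. By~\eqref{eq:sandwich} and~\eqref{eq:gap} it suffices to show $Z(n)=n^{-\lambda+o(1)}$. This is standard for compactly supported priors, and we check that the tails of $\pi$ do no harm.

A tube of radius $n^{-1/2}$ around a smooth piece of the fiber of codimension $2\lambda$ gives $Z(n)\geq A^{-1}n^{-\lambda}$. Conversely, $K^{-s}$ continues meromorphically in $s$ as a tempered distribution~\cite{Bernstein}. By Theorem~\ref{thm:rlct} and the density of compactly supported test functions, it has no pole with $\operatorname{Re}s<\lambda$. A Laplace transform of a positive measure is singular at its abscissa of convergence, so $\int K^{-s}d\pi<\infty$ for $s<\lambda$. Thus $Z(n)=O(n^{-s})$ for every $0<s<\lambda$.
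\end{proof}

\subsection{Proofs of Lemmas}
\label{subsec:lemmas}
\begin{proof}[Proof of Lemma~\ref{le:split}]
If $r=0$ take $G_p=I$. Otherwise let $B$ be the upper left $r\times r$ block of $\phi(\mu)$. By Lemma~\ref{le:coeff}, $\|B-\Sigma\|\leq A\eps$, so $\|B^{-1}\|\leq A$ if $\eps_0$ is small. Let $\iota$ denote the inclusion of the first $r$ coordinates, and set
\[
U_p=\mu_p\cdots\mu_1\iota,\qquad V_p=B^{-1}\iota^T\mu_N\cdots\mu_{p+1},\qquad0\leq p\leq N .
\]
Then $V_pU_p=I_r$. Let the columns of $Y_p$ be an orthonormal basis of $\ker V_p$. The matrices
\[
G_p=\begin{pmatrix}U_p&Y_p\end{pmatrix},\qquad G_p^{-1}=\begin{pmatrix}V_p\\Y_p^T(I-U_pV_p)\end{pmatrix}
\]
are inverse to each other and have norm $\lesssim1$. The block form follows from $\mu_pU_{p-1}=U_p$ and $V_p\mu_p=V_{p-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:active}]
Expand $\phi$ around the mean. The linear parts of its $(1,1)$, $(1,2)$ and $(2,1)$ blocks are
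\[
\sum_p\alpha_p,\qquad\sum_pb_p\nu_{p-1}\cdots\nu_1,\qquad\sum_p\nu_N\cdots\nu_{p+1}c_p .
\]
The quadratic part of the trace of its $(1,1)$ block is
\begin{equation}
\label{eq:Q}
\sum_{p<p'}\Tr(\alpha_{p'}\alpha_p)+\sum_{p<p'}\Tr(b_{p'}\nu_{p'-1}\cdots\nu_{p+1}c_p).
\end{equation}
All of these depend on $x$ alone. By~\eqref{eq:coeff} the three linear parts have variance $\lesssim\eps^2$. Since the groups are independent, so does each partial sum $\sum_{p\in I}\alpha_p$ with $I\in\PP$.

Let $J$ send $x$ to these $g$ partial sums and the other two linear parts, and let $H$ be the Hessian of~\eqref{eq:Q}. The entries of $JL_x$ and $L_x^THL_x$ have size $\lesssim\eps$. The dimensions in Lemma~\ref{le:border} are
\[
m=Nr^2+2r\sum_{p=0}^Ne_p-r(e_0+e_N),\qquad k=gr^2+r(e_0+e_N),
\]
and $m+k$ is the required exponent. It remains to bound $|\Delta(H,J)|$ from below.

The matrix $J$ is the identity on the coordinates $b_1$, $c_N$ and one $\alpha_p$ from each group. So we compute the determinant of $H$ on $\ker J$ in the other coordinates. The two sums in~\eqref{eq:Q} involve disjoint variables. The second does not contain $b_1$ or $c_N$. It pairs $(b_2,\ldots,b_N)$ with $(c_1,\ldots,c_{N-1})$ by a block triangular matrix whose diagonal blocks are the pairings $\Tr(b_{p+1}c_p)$. Its Hessian has determinant $\pm1$, whatever the $\nu_p$.

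On $\ker J$ we have $\sum_p\alpha_p=0$, so the first sum equals $-\frac12\sum_p\Tr(\alpha_p^2)$. In a group of $s$ layers, write the $\alpha_p$ in order as differences $a_i-a_{i-1}$, with $a_0=a_s=0$. This change of variables is unimodular. The Hessian becomes minus the tensor product of the transposition on $\R^{r\times r}$ with the Jacobi matrix
\[
\begin{pmatrix}2&-1&&\\-1&2&\ddots&\\&\ddots&\ddots&-1\\&&-1&2\end{pmatrix}
\]
of size $s-1$, whose determinant is $s$. Hence $|\Delta(H,J)|=\prod_{I\in\PP}|I|^{r^2}\geq1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:surplus}]
Since $\|L_p\|\lesssim1$, the claim is clear if $\kappa=0$. Assume that every $e_p$ is positive.

Write $\xi=(\xi_x,\xi_1,\ldots,\xi_N)$ and set $\xi_x=0$. Then $x=0$, and the $(2,2)$ block of $\phi(\mu+L\xi)$ is $(\nu_N+\delta_N)\cdots(\nu_1+\delta_1)$, where $\delta_p$ is linear in $\xi_1,\ldots,\xi_p$. Consider the part of this polynomial that has degree one in each of $\xi_1,\ldots,\xi_N$. The variable $\xi_N$ must come from $\delta_N$, then $\xi_{N-1}$ must come from $\delta_{N-1}$, and so on. This part is therefore $\eta_N\cdots\eta_1$, where $\eta_p=L_p\xi_p$ is viewed as an $e_p\times e_{p-1}$ matrix. If we let the $\xi_p$ be independent standard Gaussians, then~\eqref{eq:coeff} gives
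\[
\E\|\eta_N\cdots\eta_1\|^2\lesssim\eps^2 .
\]

Put $v_p=\det(L_pL_p^T)^{1/(e_pe_{p-1})}$, so that $v_p\lesssim1$. Define positive definite matrices by $P_0=I$ and $P_p=\E[\eta_pP_{p-1}\eta_p^T]$. The covariance of the random matrix $P_p^{-1/2}\eta_pP_{p-1}^{1/2}$ has size $e_pe_{p-1}$ and trace $e_p$. The arithmetic-geometric mean inequality for its eigenvalues reads
\[
v_p\,(\det P_p)^{-1/e_p}(\det P_{p-1})^{1/e_{p-1}}\leq1/e_{p-1}\leq1 .
\]
Multiplying over $p$, we obtain
\[
\prod_pv_p\leq(\det P_N)^{1/e_N}\leq\Tr P_N=\E\|\eta_N\cdots\eta_1\|^2\lesssim\eps^2 .
\]
Finally, $\prod_pv_p^{e_pe_{p-1}}\lesssim(\prod_pv_p)^\kappa\lesssim\eps^{2\kappa}$.
\end{proof}

\section{Predictions of the optimal approximation}
\label{sec:pred}
\subsection{Overview}
Minimizers over $\GG_\PP$ and $\DD$ exist, because $\FF_n$ is continuous in $(\mu,C)$ and has compact sublevel sets. By~\eqref{eq:lower} and the matching upper bound, every minimizer satisfies
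\begin{equation}
\label{eq:tight}
n\,\E_q\|X-X_*\|^2+\E_q\|\ww\|^2\leq A(1+\|\Xi\|^2).
\end{equation}
The family $\GG_\PP$ is preserved when $W_N$ is multiplied on the left by an invertible matrix $B$. This changes the entropy of $q$ by $d_{N-1}\log|\det B|$. Differentiating at $B=I$, we find that a minimizer over $\GG_\PP$, with $\bar X=\E_qX$, satisfies
\begin{equation}
\label{eq:virial}
n(\hat X-\bar X)\bar X^T=n\,\E_q\big[(X-\bar X)(X-\bar X)^T\big]+\E_q\big[W_NW_N^T\big]-d_{N-1}I .
\end{equation}
By~\eqref{eq:tight}, the right side is bounded as $n\to\infty$ with $\Xi$ fixed.

\subsection{Proof of Theorem~\ref{thm:samples}}
For Gaussian $q$, the function $\FF_n(q)+\frac12\log\det C$ is a polynomial in $(\mu,C,\sqrt n)$. Hence $F_\QQ(n)-\lambda_g\log n$ is definable in the real exponential field. This structure is o-minimal~\cite{Wilkie}, so every definable function of one variable is eventually monotone~\cite[Chapter 3]{vdD}. Our function is bounded by Theorem~\ref{thm:main}, and therefore converges. Thus $F_\QQ(an)-F_\QQ(n)\to\lambda_g\log a$ for every $a>0$.

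Let $R_n^2=n\,\E_{q_n}\|X-X_*\|^2$ and $Y_n=\sqrt n\,\langle\Xi,\bar X-X_*\rangle$. Both are bounded by~\eqref{eq:tight}. Using $q_n$ as a competitor at sample size $an$ gives
\[
F_\QQ(an)-F_\QQ(n)\leq\tfrac12(a-1)R_n^2-(\sqrt a-1)Y_n .
\]
Every limit point $(R,Y)$ therefore satisfies $\lambda_g\log a\leq\frac12(a-1)R^2-(\sqrt a-1)Y$ for all $a>0$. Equality holds at $a=1$, so the derivatives agree there. This gives $R^2-Y=2\lambda_g$, which is~\eqref{eq:equi}. The second assertion follows from $|Y|\leq\|\Xi\|R$.

If $d_0=d_N=r$, then $\bar X$ converges to the invertible matrix $X_*$, and~\eqref{eq:virial} gives $\bar X=\hat X+O(1/n)$. Hence $Y_n$ and $n\|\bar X-X_*\|^2$ both tend to $\|\Xi\|^2$, and the last assertion follows from~\eqref{eq:equi}. \qed

\subsection{A reflection symmetry}
The next lemma isolates one singular mode in every layer. It does not require the modes to decouple.

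\begin{lemma}
\label{le:symmetric}
Let $q$ minimize $\FF_n$ over $\II$, and let $u,v$ be unit left and right singular vectors of $\bar X$ for a singular value $\bar\sigma>0$. There are a minimizer with the same $\bar X$, and unit vectors $z_0=v,z_1,\ldots,z_N=u$, such that for each $p$ the law of $W_p$ is invariant under
\[
W_p\mapsto(I-2z_pz_p^T)\,W_p\,(I-2z_{p-1}z_{p-1}^T).
\]
\end{lemma}
\begin{proof}
The layers of $q$ are Gaussian, with means $\mu_p$, and $\bar X=\mu_N\cdots\mu_1$. Set
\[
S_p=I-2\bar\sigma^{-1}(\mu_p\cdots\mu_1v)(u^T\mu_N\cdots\mu_{p+1}).
\]
Each $S_p$ is an involution whose $(-1)$-eigenspace is a line, and $S_p\mu_pS_{p-1}=\mu_p$. The matrices $S_0=I-2vv^T$ and $S_N=I-2uu^T$ are orthogonal.

Keep the $\mu_p$ fixed. Let $C_1,\ldots,C_N$ and $H_1,\ldots,H_{N-1}$ be positive definite, and let $H_0$, $H_N$ be identity matrices. Take independent Gaussians $Y_p$ with means $\mu_p$ and covariances $C_p$, and let $\Psi(C,H)$ be the free energy of the network with layers $H_p^{1/2}Y_pH_{p-1}^{-1/2}$. Its product is $Y_N\cdots Y_1$, which has mean $\bar X$. Regard layers as vectors and put $K_p=H_p\otimes H_{p-1}^{-1}$. Up to a constant,
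\[
2\Psi=n\sum_{\emptyset\neq I\subset\{1,\ldots,N\}}\Tr\Big(T_I\bigotimes_{p\in I}C_p\Big)+\sum_p\Big[\Tr\big(K_p(C_p+\mu_p\mu_p^T)\big)-\log\det(K_pC_p)\Big].
\]
The first sum is the variance of $Y_N\cdots Y_1$, split according to the set $I$ of factors replaced by their fluctuations. Each $T_I$ is positive semidefinite and depends only on the means.

The function $\Psi$ is invariant under the involution that replaces $C_p$ by the covariance of $S_pY_pS_{p-1}$, and $H_p$ by $S_p^TH_pS_p$. Indeed, the bracketed terms are unchanged, and the variance is unchanged because $S_0$ and $S_N$ are orthogonal.

We use the geometric mean $B\#B'$ of positive definite matrices~\cite{Ando}. It is symmetric in its arguments and commutes with congruences, inverses and tensor products. It satisfies $B\#B'\preceq\frac12(B+B')$ and $\det(B\#B')^2=\det B\det B'$. Each trace in $\Psi$ is a positive linear functional of a tensor product of the variables and their inverses. So $\Psi$ at the componentwise geometric mean of two points is at most the average of its two values.

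Apply this to the point that represents $q$ and to its image under the involution. Their geometric mean is a minimizer and is fixed by the involution. There $S_p^TH_pS_p=H_p$, so the matrices $H_p^{1/2}S_pH_p^{-1/2}$ are orthogonal reflections. They leave the laws of the new layers invariant.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mean}}
(a) Orthogonal transformations of the input and output change only the term $-n\langle\bar X,\hat X\rangle$ of the free energy. A minimizer therefore attains equality in von Neumann's trace inequality. This means that $\bar X$ and $\hat X$ have a common ordered singular value decomposition.

Fix a mode with singular values $\bar\sigma>0$ and $\hat\sigma$, and pass to the minimizer of Lemma~\ref{le:symmetric}. Its means satisfy $\mu_pz_{p-1}=m_pz_p$ and $\mu_p^Tz_p=m_pz_{p-1}$ for scalars $m_p$ with $\prod_pm_p=\bar\sigma$. Define
\[
P_p=\E\big[(W_p\cdots W_1)(W_p\cdots W_1)^T\big],\qquad R_p=\E\big[(W_N\cdots W_{p+1})^T(W_N\cdots W_{p+1})\big].
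\]
Both commute with $I-2z_pz_p^T$. So $z_p$ is an eigenvector of both, with eigenvalues $a_p$ and $b_p$ respectively.

With the other layers fixed, the optimal density of $W_p$ is proportional to
\[
\exp\Big(-\tfrac12\|W_p\|^2-\tfrac n2\Tr(R_pW_pP_{p-1}W_p^T)+n\big\langle\hat X,\mu_N\cdots\mu_{p+1}W_p\mu_{p-1}\cdots\mu_1\big\rangle\Big).
\]
Hence $z_p^TW_pz_{p-1}$ has variance $c_p=(1+nb_pa_{p-1})^{-1}$ and mean $m_p=c_p\,n\hat\sigma\bar\sigma/m_p$. Every layer thus has the same signal-to-noise ratio,
\[
s:=m_p^2/c_p=n\hat\sigma\bar\sigma>0 .
\]

Since $P_0=I$, the row $z_1^TW_1$ has covariance $c_1I$. Likewise the column $W_Nz_{N-1}$ has covariance $c_NI$. For the other layers we use $R_{p-1}=\E[W_p^TR_pW_p]$ and $R_p\succeq b_pz_pz_p^T$. These facts give
\[
a_1=m_1^2\Big(1+\frac{d_0}s\Big),\qquad b_{N-1}=m_N^2\Big(1+\frac{d_N}s\Big),\qquad b_{p-1}\geq b_p\,m_p^2\Big(1+\frac1s\Big).
\]
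As $N\geq3$, the second layer is neither the first nor the last, and
\[
s=m_2^2(1+nb_2a_1)>n\bar\sigma^2\Big(1+\frac{d_0}s\Big)\Big(1+\frac{d_N}s\Big)\Big(1+\frac1s\Big)^{N-3}.
\]
Substitute $n\bar\sigma^2=s^2/(n\hat\sigma^2)$ to obtain
\[
n\hat\sigma^2>\frac{(s+d_0)(s+d_N)}s\Big(1+\frac1s\Big)^{N-3}\geq\frac{(s+d_0)(s+d_N)}s+N-3\geq\tau .
\]
The same inequality gives $n\hat\sigma^2>s$, that is, $\bar\sigma<\hat\sigma$.

(b) Fix $\Xi$. First order perturbation of the singular value decomposition shows that the leading $r$ modes of $\hat X$ sum to $X_*+(\Xi-\Xi_\perp)/\sqrt n+O(1/n)$. The other modes sum to $\Xi_\perp/\sqrt n+O(1/n)$.

By~\eqref{eq:tight}, $\bar X\to X_*$. By~\eqref{eq:virial}, $n\bar\sigma_i(\hat\sigma_i-\bar\sigma_i)$ is bounded. Hence $\bar\sigma_i=\hat\sigma_i+O(1/n)$ for $i\leq r$, and
\begin{equation}
\label{eq:expand}
\sqrt n(\bar X-X_*)=\Xi-\Xi_\perp+Z_n+o(1),
\end{equation}
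where $Z_n/\sqrt n$ is the sum of the modes of $\bar X$ with $i>r$. If $\|\Xi_\perp\|_{\mathrm{op}}^2<\tau$, part (a) gives $Z_n=0$ for large $n$.

(c) For any $\Xi$, part (a) gives $\|Z_n\|\leq\|\Xi_\perp\|+o(1)$. The leading singular subspaces converge to those of $X_*$, so $\langle Z_n,\Xi-\Xi_\perp\rangle\to0$. Also $\E\|\Xi-\Xi_\perp\|^2=r(d_0+d_N-r)$. We now square~\eqref{eq:expand} and apply Fatou's lemma in both directions, with the integrable bound~\eqref{eq:tight}. The limit points in question lie between $0$ and
\[
\E\big[\|\Xi_\perp\|^2;\ \|\Xi_\perp\|_{\mathrm{op}}^2\geq\tau\big].
\]
In suitable bases $\Xi_\perp$ is a standard Gaussian matrix of size $e_N\times e_0$. Its operator norm exceeds $\sqrt{e_0}+\sqrt{e_N}+t$ with probability at most $e^{-t^2/2}$~\cite[Theorem II.13]{DS}, and $\E\|\Xi_\perp\|^4\leq(e_0e_N+1)^2$. The Cauchy--Schwarz inequality finishes the proof. \qed

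\section{Discussion}
\label{sec:discussion}
\subsection{The role of depth}
For a nonzero teacher and large samples, depth does not substitute for correlations. The advantage~\eqref{eq:gain} of full covariance grows with every layer, and so does the excess spread of the predictions. Full covariance does not repair the approximation either, since $\lambda_1$ grows linearly in $N$ while $\lambda$ stays bounded. In Remark~\ref{rem:equal} the leading term of the evidence is the same at all depths $N\geq e$, whereas the evidence lower bound penalizes each added layer.

For the mean prediction, depth helps. In the setting of Remark~\ref{rem:equal}, Theorem~\ref{thm:mean} shows that $n\,\E\|\bar X-X_*\|^2$ approaches $r^2+2re$ at large depth. The corresponding constant for exact Bayesian prediction in Watanabe's theory is $2\lambda$, which is larger by $e(e+1)/2$. The variational free energy and the variational risk thus fall on opposite sides of their Bayesian values. The comparison of risks holds for each fixed teacher. As with any thresholding rule, it is not uniform in the teacher.

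\subsection{Related work}
That symmetry penalizes variational approximations has been observed by Moore~\cite{Moore} and by Kurle et al.~\cite{Kurle}. Bhattacharya, Pati and Plummer show that a mean-field family attains $\lambda$ when the model is written in normal crossing coordinates~\cite{BPP}, and Wei and Lau use this idea to design variational families~\cite{WL}. Theorem~\ref{thm:main} gives the cost of staying in the original weights.

The edge $\sqrt{d_0}+\sqrt{d_N}$ appears in two-layer variational matrix factorization when the prior variances are also learned~\cite{NSBT,NTSB}. In Theorem~\ref{thm:mean} a middle layer produces it with the prior held fixed. Equation~\eqref{eq:equi} is a variational counterpart of an identity for the exact posterior~\cite[Section 5.1]{Watanabe}.

Two of our estimates have relatives elsewhere. Lemma~\ref{le:border} is an elementary instance of the relation between curvature and the volume of convex sets in harmonic analysis~\cite{Gressman}. The determinant recursion in Lemma~\ref{le:surplus} is a capacity estimate of the kind used in operator scaling~\cite{Gurvits}.

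\subsection{Scope and open questions}
Theorems~\ref{thm:main} and~\ref{thm:half} use the likelihood only through~\eqref{eq:sandwich}. They therefore hold for any inputs whose empirical covariance is bounded above and below. Theorems~\ref{thm:samples} and~\ref{thm:mean} use whitened inputs.

We have not evaluated the constant term of the free energy. Theorem~\ref{thm:mean} is proved only for the layerwise family, and at finite depth it brackets the risk without determining it. For an overparametrized DLN, Corollary~\ref{cor:gap} and~\eqref{eq:mix} show that a Gaussian mixture at bounded divergence from the posterior needs at least $n^{\lambda_1-\lambda-o(1)}$ components. We do not know the exact exponent when the fiber is singular.

\end{document}
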